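# When the Graph-guided Fused Lasso on a Correlation Graph Becomes SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which estimator the graph-guided fused lasso computes when its signed graph is obtained by thresholding the sample correlations of the $J$ inputs. We assume that each standardized input is uniform on a common sphere and depends on fewer than $b$ other inputs. This covers Gaussian designs with sparse covariance, and factor designs with independent isotropic loadings. Suppose the expected weighted degree due to chance correlations exceeds $b\log^2J$ by a large factor, which depends on the accuracy and on the mean angle of an edge. We prove that, with high probability, the method then matches sorted-$\ell_1$ regression (SLOPE) with explicit weights, in optimal value and in fitted values, for every response and all regularization parameters. The weights do not depend on the true dependence structure. When the dimension of the sphere is much larger than $\log J$, the penalty itself is uniformly close to OSCAR. In fixed dimension, with power-law edge weights and a negligible $\ell_1$ term, we find a sharp transition as $J\to\infty$. A non-zero least-squares estimate either discards almost all inputs or gives almost all of them the same magnitude.

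## 1 Introduction

Chen, Lin, Kim, Carbonell and Xing [6] developed a smoothing method for two structured penalties, the overlapping group lasso and the graph-guided fusion penalty. For the second they describe a way to obtain the graph from the data, following [14]. Two inputs are joined when their sample correlation exceeds a threshold in absolute value, and the sign of the correlation decides whether the two coefficients are pulled towards equal or opposite values. The purpose is to make related inputs enter the model together.

When there are many inputs, this construction also creates edges by chance, and their signs are inconsistent. A cycle with an odd number of negative edges is *frustrated*: only the zero vector satisfies all its fusion requests. The resulting penalty is a random norm built from the same matrix that appears in the loss. What does it make the estimator do?

We show that, once chance edges dominate, the estimator approximately solves a problem with no graph in it. The fusion penalty dominates an explicit sorted-$\ell_1$ norm everywhere, by an isoperimetric inequality on the sphere. The two nearly agree on vectors ordered like the correlations with a residual, and every SLOPE solution is such a vector. Our results hold under Assumption 1 below and are as follows.

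(a) Under a polylogarithmic degree condition, the fused lasso and SLOPE have the same optimal value up to a factor $1\pm\epsilon$. A minimizer of either problem is nearly optimal for the other (Theorems 1 and 3).

(b) In high dimension, under a logarithmic degree condition, the fusion penalty is within $1\pm\epsilon$ of OSCAR [5] on all of $\mathbb R^J$ (Theorem 2). OSCAR is an $\ell_1/\ell_\infty$ overlapping group lasso whose groups are all pairs, so chance edges turn one family of penalties studied in [6] into the other.

(c) The weights have a closed form. Their limiting shapes range from the linear weights of OSCAR to the normal quantiles used in [4] (Remark 1).

(d) In fixed dimension, with power-law edge weights and a negligible $\ell_1$ term, selection is asymptotically all-or-nothing on either side of an explicit critical value (Theorem 4).

## 2 Preliminary

Let $\mathbf X\in\mathbb R^{N\times J}$, $J\ge2$, have unit columns $\mathbf x_j$, and put $r_{ml}=\mathbf x_m^T\mathbf x_l$. For $\gamma>0$ and $\lambda\ge0$ we consider

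$$\min_{\boldsymbol\beta}\ f(\boldsymbol\beta)\equiv g(\mathbf X\boldsymbol\beta)+\gamma\,\Omega(\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1. \tag{1}$$

The loss $g$ is convex, differentiable and non-negative. The main example is the squared loss $\frac12\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2$.

**[1] Graph-guided Fusion Penalty.** Fix $\rho\in[0,1)$ and a non-decreasing $\tau:[0,1]\to[0,1]$ that is positive on $(0,1]$. Let $\kappa(r)=\tau(r)$ for $r>\rho$, and $\kappa(r)=0$ for $r\le\rho$. Then

$$\Omega(\boldsymbol\beta)=\sum_{m<l}\kappa(|r_{ml}|)\,\big|\beta_m-\operatorname{sign}(r_{ml})\beta_l\big|. \tag{2}$$

The choice made in [6] is $\tau(r)=r$.

**[2] Sorted-$\ell_1$ Penalty.** For $w_1\ge\dots\ge w_J>0$, let $\|\boldsymbol\beta\|_w=\sum_kw_k|\beta|_{(k)}$, where the magnitudes are sorted in decreasing order. Regression with this norm is called SLOPE [4] or OWL [9]. OSCAR is the case of linearly decreasing weights.

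Let $\mathbb S$ be the unit sphere of a fixed $n$-dimensional subspace of $\mathbb R^N$, with $n\ge3$. Let $\sigma$ be the uniform law on $\mathbb S$.

**Assumption 1.** *Each $\mathbf x_j$ has law $\sigma$. There is a graph on $\{1,\dots,J\}$ of maximum degree at most $b-1$ such that any two disjoint sets of columns with no edge between them are independent.*

Two standard designs satisfy it.

- The rows are i.i.d. Gaussian, their covariance has at most $b$ non-zero entries per row, and the columns are centered and normalized. Here $n=N-1$. The non-zero correlations may be arbitrarily strong.
- The inputs are normalized combinations of $n$ orthonormal factors, with independent isotropic loadings. Here $b=1$.

Put $\bar\kappa=\iint\kappa(\mathbf x^T\mathbf x')\,d\sigma\,d\sigma$. A *random edge* is a pair $(\mathbf x,\mathbf x')$ with density $\kappa(\mathbf x^T\mathbf x')/\bar\kappa$ with respect to $\sigma\otimes\sigma$. Let $\Theta$ be its angle. The results depend on two numbers:

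$$\Delta=2J\bar\kappa\le J,\qquad h=\mathbb E\,\Theta/\pi.$$

Here $\Delta$ is the expected weighted degree due to chance. As we will see, $h$ measures frustration. For $\tau(r)=r$ and $\theta_0=\arccos\rho$,

$$\Pr(\Theta>\phi)=1-(\sin\phi/\sin\theta_0)^{n-1},\qquad 0\le\phi\le\theta_0, \tag{3}$$

so in that case $h\ge\theta_0/(4\pi)$.

## 3 Sorted-$\ell_1$ Equivalence

We first reduce the penalty to edge counts of point sets on the sphere. We then compare those counts with spherical caps and draw the consequences for the estimator.

### 3.1 Reformulation of the Penalty

The *level vectors* of $\boldsymbol\beta$ are the vectors $\mathbf s^a\in\{0,\pm1\}^J$ with $s^a_j=\operatorname{sign}(\beta_j)\mathbf 1\{|\beta_j|>a\}$, for $a\ge0$.

Let $M=2J$, and list the signed inputs $\pm\mathbf x_j$ as $\mathbf v_1,\dots,\mathbf v_M$. A vector $\mathbf s\in\{0,\pm1\}^J$ selects the index set $S$ of the points $s_j\mathbf x_j$ with $s_j\ne0$. Write $k=|S|$ and $\mu=k/M\le\frac12$, and define

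$$d_j=\sum_{l=1}^J\kappa(|r_{jl}|),\qquad Q(S)=\frac1{M\Delta}\sum_{i,i'\in S}\kappa(\mathbf v_i^T\mathbf v_{i'}).$$

**Proposition 1.** *We have $\Omega(\boldsymbol\beta)=\int_0^\infty\Omega(\mathbf s^a)\,da$, and the same formula holds for every sorted-$\ell_1$ norm. For $\mathbf s\in\{0,\pm1\}^J$,*

$$\Omega(\mathbf s)=\sum_{j:\,s_j\ne0}d_j-M\Delta\,Q(S). \tag{4}$$

*Proof.* The integral formula holds separately for each term $|\beta_m\pm\beta_l|$ and each $|\beta|_{(k)}$.

For (4), consider an edge of weight $c$. It costs $c$ if exactly one end is non-zero. If both ends are non-zero, it costs $0$ when $s_ms_lr_{ml}>0$ and $2c$ otherwise. The right side assigns it the same amounts, and the diagonal terms cancel. ∎

### 3.2 Approximation of the Penalty

Let $T\psi(\mathbf x)=\bar\kappa^{-1}\int\kappa(\mathbf x^T\mathbf x')\psi(\mathbf x')\,d\sigma(\mathbf x')$. Let $\mathcal F_\mu$ be the set of functions $\psi:\mathbb S\to[0,1]$ with $\int\psi\,d\sigma=\mu$. Denote by $A(\mu)$ and $\underline A(\mu)$ the supremum and infimum of $\int\psi'\,T\psi\,d\sigma$ over $\psi,\psi'\in\mathcal F_\mu$. Put $P(\mu)=\mu-A(\mu)$.

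We use the inequality of Baernstein and Taylor [2]. For bounded non-decreasing $\kappa$ and measurable $U,U'\subset\mathbb S$, the integral $\int_U\int_{U'}\kappa(\mathbf x^T\mathbf x')\,d\sigma\,d\sigma$ does not decrease when $U,U'$ are replaced by concentric caps of the same measures. A linear functional attains its maximum over $\mathcal F_\mu$ at an indicator. Hence $A(\mu)$ is the probability that both ends of a random edge lie in a given cap of measure $\mu$.

Fix $\mathbf e\in\mathbb S$. Let $\xi=\mathbf x^T\mathbf e$ with $\mathbf x\sim\sigma$, and define $t_\mu$ by $\Pr(\xi>t_\mu)=\mu$. Let $\omega$ be a coordinate of a uniform unit vector in $\mathbb R^{n-1}$, independent of $\Theta$. For $0\le t<1$, set

$$G(t)=\Pr\Big(|\omega|\le\frac{t}{\sqrt{1-t^2}}\tan\frac\Theta2\Big).$$

**Proposition 2.** *For $0\le\mu\le\frac12$, we have $P(\mu)=\int_0^\mu G(t_\nu)\,d\nu$. In particular, $P$ is increasing and concave, $A$ is 1-Lipschitz, $P(\mu)/\mu\to1$ as $\mu\to0$, and $P(\frac12)=h/2$.*

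*Proof.* For a random edge, put $\xi'=\mathbf x'^T\mathbf e$. Then
$$\xi'=\xi\cos\Theta+\omega\sqrt{1-\xi^2}\sin\Theta,$$
with $\xi,\Theta,\omega$ independent. Therefore $2\Pr(\xi'>\xi\mid\xi=t)=1-G(t)$ for $t\ge0$.

By exchangeability, $A(\mu)=2\Pr(t_\mu<\xi<\xi')$, which gives the formula. The function $G$ is non-decreasing, is positive for $t>0$, and tends to $1$ as $t\to1$. Finally, a random hyperplane separates the ends of the edge with probability $h$, so $P(\frac12)=h/2$. ∎

From now on the weights are

$$w_k=M\Delta\Big[P\Big(\frac kM\Big)-P\Big(\frac{k-1}M\Big)\Big],\qquad k=1,\dots,J. \tag{5}$$

They are positive and non-increasing. By concavity of $P$,

$$\|\mathbf s\|_w=M\Delta P(\mu)\ge h\Delta k. \tag{6}$$

Call $\boldsymbol\beta$ *aligned* if there is an $\mathbf e\in\mathbb S$ such that, for all $j$ and $l$,

$$\beta_j\,\mathbf x_j^T\mathbf e\ge0\qquad\text{and}\qquad(|\beta_j|-|\beta_l|)\big(|\mathbf x_j^T\mathbf e|-|\mathbf x_l^T\mathbf e|\big)\ge0.$$

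Below, $C$ is a sufficiently large absolute constant and $0<\epsilon\le\frac12$.

**Theorem 1.** *Suppose Assumption 1 holds and $\Delta\ge Cb(\epsilon h)^{-5}\log^2J$. With probability at least $1-1/J$:*

*(i) $\Omega(\boldsymbol\beta)\ge(1-\epsilon)\|\boldsymbol\beta\|_w$ for every $\boldsymbol\beta$;*

*(ii) $\Omega(\boldsymbol\beta)\le(1+\epsilon)\|\boldsymbol\beta\|_w$ for every aligned $\boldsymbol\beta$.*

**Theorem 2.** *Suppose Assumption 1 holds, $\Delta\ge Cb\epsilon^{-4}\log J$ and $n\ge C\epsilon^{-2}\log J$. With probability at least $1-1/J$, every $\boldsymbol\beta$ satisfies*

$$|\Omega(\boldsymbol\beta)-\Omega_{\rm osc}(\boldsymbol\beta)|\le\epsilon\,\Omega_{\rm osc}(\boldsymbol\beta),\qquad\text{where}\quad\Omega_{\rm osc}(\boldsymbol\beta)=\frac\Delta{2J}\sum_{m,l=1}^J\max(|\beta_m|,|\beta_l|).$$

Both theorems rest on the next lemma, which is proved in the Appendix. Its errors are proportional to the size of $S$, so it remains informative for very small sets. Call $S$ a *cap set* if, for some $\mathbf e\in\mathbb S$ and $t\in[0,1]$, it contains every $i$ with $\mathbf v_i^T\mathbf e>t$ and no $i$ with $\mathbf v_i^T\mathbf e<t$.

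**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, $0<\eta\le\frac18$ and $\Delta\ge C_0b\eta^{-4}\log J$. With probability at least $1-1/J$, for all $j$ and all $S$ with $|S|=\mu M\le J$:*

*(a) $|d_j-\Delta|\le\eta\Delta$;*

*(b) $\underline A(\mu)-5\eta\mu\le Q(S)\le A(\mu)+5\eta\mu$;*

*(c) if also $\Delta\ge C_0b\eta^{-3}n\log J$ and $S$ is a cap set, then $Q(S)\ge A(\mu)-7\eta\mu$.*

**Lemma 2.** *If $0<\eta\le\frac18$, $\Delta\ge1$ and $n\ge8\eta^{-2}\log M$, then $A(\mu)$ and $\underline A(\mu)$ are within $\eta\mu$ of $\mu^2$.*

*Proof.* By the Funk–Hecke and Laplace formulas [17], $T$ acts on spherical harmonics of degree $j$ with eigenvalue $\mathbb E(\cos\Theta+i\omega\sin\Theta)^j$. For $j=1$ this is $\mathbb E\cos\Theta$. For $j\ge2$ its modulus is at most
$$\mathbb E(\cos^2\Theta+\omega^2)\le\mathbb E\cos\Theta+\frac1{n-1}.$$

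The law of $\cos\Theta$ has density at most $1/\bar\kappa\le M$ with respect to the law of $\xi$. Also $\mathbb Ee^{a\xi}\le e^{a^2/2n}$. Jensen's inequality, optimized over $a$, gives
$$\mathbb E\cos\Theta\le\sqrt{2\log M/n}\le\eta/2.$$

Thus $T$ has norm at most $\eta$ on functions of mean zero. The claim follows because $\int\psi^2d\sigma\le\mu$ for $\psi\in\mathcal F_\mu$. ∎

*Proof of Theorem 1.* Take $\eta=\epsilon h/8$. By (4) and Lemma 1(a,b),
$$\Omega(\mathbf s)\ge\|\mathbf s\|_w-6\eta\Delta k.$$
Combining this with (6) and integrating over levels proves (i).

Now let $\mathbf s\ne0$ be a level vector of an aligned vector. Then $S$ is a cap set, with $t=\min_{s_j\ne0}|\mathbf x_j^T\mathbf e|$. We claim that $Q(S)\ge A(\mu)-7\eta\mu$.

- If $n<8\eta^{-2}\log M$, the degree hypothesis implies the extra condition of Lemma 1(c), which gives the claim.
- Otherwise the claim follows from Lemma 1(b) and Lemma 2.

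Hence $\Omega(\mathbf s)\le\|\mathbf s\|_w+8\eta\Delta k$. Using (6) and integrating proves (ii). ∎

*Proof of Theorem 2.* Take $\eta=\epsilon/14$. The two lemmas give $|Q(S)-\mu^2|\le6\eta\mu$. Direct counting gives
$$\Omega_{\rm osc}(\mathbf s)=M\Delta(\mu-\mu^2)\ge\Delta k/2.$$
By (4), $|\Omega(\mathbf s)-\Omega_{\rm osc}(\mathbf s)|\le7\eta\Delta k\le\epsilon\,\Omega_{\rm osc}(\mathbf s)$. Integrate over levels. ∎

**Remark 1.** Fix $\rho$, $\tau(r)=r^p$ with $p\ge0$, and $\alpha\in(0,1)$. Let $n,J\to\infty$. Then $\Theta\to\arccos\rho$, while $\sqrt n\,\xi$ and $\sqrt n\,\omega$ become standard normal. With $\Phi$ the normal distribution function,

$$\frac{w_{\lceil\alpha J\rceil}}\Delta\ \longrightarrow\ 2\Phi\Big(\sqrt{\tfrac{1-\rho}{1+\rho}}\;\Phi^{-1}(1-\tfrac\alpha2)\Big)-1.$$

At $\rho=0$ this equals $1-\alpha$, the OSCAR profile. As $\rho\to1$ it becomes proportional to $\Phi^{-1}(1-\alpha/2)$, the Benjamini–Hochberg profile of [4] with level parameter one. For fixed $\rho>0$, the degree condition requires $J$ to be exponential in $n$.

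### 3.3 The Estimator

Let $\widetilde f(\boldsymbol\beta)=g(\mathbf X\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_w+\lambda\|\boldsymbol\beta\|_1$. This is the SLOPE objective with weights $\lambda+\gamma w_k$.

**Theorem 3.** *On the event of Theorem 1, the following holds simultaneously for all $g,\gamma,\lambda$ as in (1), all minimizers $\widehat{\boldsymbol\beta}$ of $f$ and all minimizers $\widetilde{\boldsymbol\beta}$ of $\widetilde f$:*

$$(1-\epsilon)\widetilde f(\widetilde{\boldsymbol\beta})\le(1-\epsilon)\widetilde f(\widehat{\boldsymbol\beta})\le f(\widehat{\boldsymbol\beta})\le f(\widetilde{\boldsymbol\beta})\le(1+\epsilon)\widetilde f(\widetilde{\boldsymbol\beta}). \tag{7}$$

*For the squared loss, moreover,*
$$\|\mathbf X\widehat{\boldsymbol\beta}-\mathbf X\widetilde{\boldsymbol\beta}\|_2^2\le8\epsilon\,\widetilde f(\widetilde{\boldsymbol\beta})\le4\epsilon\|\mathbf y\|_2^2.$$

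*Proof.* We first show that $\widetilde{\boldsymbol\beta}$ is aligned. We may assume it is non-zero. Let $\mathbf u$ be the projection of $-\nabla g(\mathbf X\widetilde{\boldsymbol\beta})$ onto the span of $\mathbb S$.

Then $\mathbf z=\mathbf X^T\mathbf u$ is a subgradient of the SLOPE norm at $\widetilde{\boldsymbol\beta}$. So $\mathbf u\ne0$, and $\widetilde{\boldsymbol\beta}$ maximizes $\mathbf z^T\boldsymbol\beta$ among vectors of the same norm. Changing a sign or exchanging two magnitudes preserves the norm. This forces the two alignment conditions with $\mathbf e=\mathbf u/\|\mathbf u\|_2$.

Since $g\ge0$, the second and fourth inequalities of (7) follow from Theorem 1. The other two express optimality.

For the squared loss, strong convexity in $\mathbf X\boldsymbol\beta$ gives
$$\tfrac12\|\mathbf X\widehat{\boldsymbol\beta}-\mathbf X\widetilde{\boldsymbol\beta}\|_2^2\le\widetilde f(\widehat{\boldsymbol\beta})-\widetilde f(\widetilde{\boldsymbol\beta})\le4\epsilon\widetilde f(\widetilde{\boldsymbol\beta}).$$
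Finally, $\widetilde f(\widetilde{\boldsymbol\beta})\le\widetilde f(0)=\frac12\|\mathbf y\|_2^2$. ∎

### 3.4 All-or-Nothing Selection

In fixed dimension every input has many strongly correlated neighbors. One might expect fusion to select a moderate cluster around the best input. We show that this does not happen when the $\ell_1$ term is negligible. Put

$$h_n=\mathbb E|\xi|=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}.$$

**Theorem 4.** *Suppose Assumption 1 holds. Fix $n$, $b$, $\rho$, $\tau(r)=r^p$ with $p\ge0$, and a sequence $\Lambda_J=o(J)$. There is a sequence $\delta_J\to0$ such that, with probability tending to one, the following holds for all $\mathbf y$, all $\gamma>0$, all $0\le\lambda\le\Lambda_J\gamma$, and every non-zero minimizer $\widehat{\boldsymbol\beta}$ of (1) with the squared loss.*

*(i) If $h>h_n$, then $\widehat{\boldsymbol\beta}$ has at most $\delta_JJ$ non-zero entries.*

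*(ii) If $h<h_n$, then $\widehat\beta_j=\|\widehat{\boldsymbol\beta}\|_\infty\operatorname{sign}(\mathbf x_j^T\mathbf y)$ for all but $\delta_JJ$ indices $j$.*

The setting $\lambda=\gamma$ used in [6] is covered. The estimate in (ii) is essentially the unit-weight rule of Dawes [7].

The proof compares the signal captured by a cap with its cost, through
$$R(\mu)=\mathbb E[\xi;\,\xi>t_\mu]\,/\,P(\mu).$$
By Proposition 2, $R$ is continuous on $(0,\frac12]$, with $R(0^+)=1$ and $R(\frac12)=h_n/h$.

**Lemma 3.** *If $\tau(r)=r^p$ with $p\ge0$, then $R(\mu)<\max\{1,h_n/h\}$ for $0<\mu<\frac12$.*

*Proof.* **Step 1: an integral formula.** Let $t=t_\mu$, $a=(n-2)/2$ and $W(\phi)=\Pr(\Theta>\phi)$. By rotation invariance, we may fix the edge and let $\mathbf e$ be uniform.

The projection of $\mathbf e$ onto the plane of the edge has a uniform angle and an independent length $\varrho$, with $\Pr(\varrho>s)=(1-s^2)^a$. Given $\varrho>t$, the event $\{\xi>t\ge\xi'\}$ corresponds to an arc of angles of length $\min\{\Theta,2\arccos(t/\varrho)\}$. Therefore

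$$P(\mu)=\frac1\pi\int_0^{\pi/2}W(2u)\Big(1-\frac{t^2}{\cos^2u}\Big)_+^a\,du.$$

Let $z=\sqrt{1-t^2}$. Then $\mathbb E[\xi;\xi>t]=\frac12h_nz^{n-1}$. Substituting $\sin u=zv$ shows that $1/R(\mu)$ is a positive constant times

$$I(z)=\int_0^1(1-v^2)^a\,q(zv)\,dv,\qquad\text{where}\quad q(\sin u)=\frac{W(2u)}{\cos^{n-1}u}.$$

It suffices to show that $I(z)>\min\{I(0),I(1)\}$ for $0<z<1$.

**Step 2: the shape of $q$.** The function $q$ is Lipschitz and vanishes beyond $\sin(\theta_0/2)$, where $\theta_0=\arccos\rho$. The density of $\Theta$ on $(0,\theta_0)$ is $\zeta(\phi)\propto\cos^p\phi\,\sin^{n-2}\phi$. At the point $\sin(\phi/2)$, the derivative $q'$ has the sign of

$$\chi(\phi)=(n-1)W(\phi)-2\zeta(\phi)\cot(\phi/2).$$

Using $2\cot\phi\,\cot(\phi/2)=\cot^2(\phi/2)-1$, we find

$$\chi'(\phi)=\zeta(\phi)\cot^2(\phi/2)\,\big[\,2p\tan\phi\,\tan(\phi/2)-(n-3)\,\big].$$

The bracket is non-decreasing, and $\chi(\theta_0^-)\le0$. Hence $\{\chi>0\}$ is an initial interval.

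If $n=3$, then $\chi$ is strictly increasing when $p>0$, and is a negative constant when $p=0$. In both cases $\chi<0$, so $I$ is strictly decreasing and we are done.

If $n\ge4$, then $\chi(0^+)=n-1>0$. So there is an $s_0>0$ with $q'>0$ on $(0,s_0)$ and $q'\le0$ almost everywhere after $s_0$.

**Step 3: the shape of $I$.** We have

$$z^nI'(z)=\int_0^1(z^2-s^2)_+^a\,s\,q'(s)\,ds.$$

This is positive for $0<z\le s_0$. For $z>s_0$, divide by $(z^2-s_0^2)^a$. The ratio $(z^2-s^2)_+/(z^2-s_0^2)$ strictly decreases in $z$ when $s<s_0$, and is non-decreasing in $z$ when $s>s_0$. The divided integral is therefore strictly decreasing in $z$.

So $I'$ vanishes at most once, and can change sign only from positive to negative. The claim follows. ∎

*Proof of Theorem 4.* Here $\Delta$ is a fixed multiple of $J$, so Theorem 1 applies with $\epsilon=J^{-1/10}$. By inequality (9) of the Appendix, the empirical law of the $\mathbf v_i$ converges weakly to $\sigma$ in probability. By compactness, the convergence is uniform over caps and over 1-Lipschitz functions. All $o(1)$ terms below are uniform in $\mathbf y,\gamma,\lambda$.

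Put $\Psi=\gamma\Omega+\lambda\|\cdot\|_1$. By (6), $\lambda\|\cdot\|_1\le o(1)\,\gamma\|\cdot\|_w$.

Let $\mathbf u$ be the projection of $\mathbf y-\mathbf X\widehat{\boldsymbol\beta}$ onto the span of $\mathbb S$. Optimality gives $\mathbf u^T\mathbf X\boldsymbol\beta\le\Psi(\boldsymbol\beta)$ for all $\boldsymbol\beta$, with equality at $\widehat{\boldsymbol\beta}$. In particular $\mathbf u\ne0$, and we set $\mathbf e=\mathbf u/\|\mathbf u\|_2$.

By Proposition 1, equality also holds at every non-zero level vector $\mathbf s$ of $\widehat{\boldsymbol\beta}$. Each such $\mathbf s$ therefore maximizes
$$\mathcal R(\mathbf s)=\gamma\Delta\,\mathbf e^T\mathbf X\mathbf s\,/\,\Psi(\mathbf s).$$

Apply Theorem 1(ii) to the best single input and to the full sign vector of $\mathbf X^T\mathbf e$. This shows that the maximum of $\mathcal R$ is at least $\max\{1,h_n/h\}-o(1)$. On the other hand, Theorem 1(i) gives

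$$\mathcal R(\mathbf s)\le(1+o(1))\frac{M^{-1}\sum_{i\in S}\mathbf v_i^T\mathbf e}{P(\mu)}\le(1+o(1))\frac{\min\{\mu,\ \mathbb E[\xi;\xi>t_\mu]+o(1)\}}{P(\mu)}. \tag{8}$$

The last step uses $\mathbf v_i^T\mathbf e\le1$ and $\mathbf v_i^T\mathbf e\le t_\mu+(\mathbf v_i^T\mathbf e-t_\mu)_+$.

*Case $h>h_n$.* By Lemma 3, $R$ is bounded away from $1$ on each interval $[\mu_0,\frac12]$. So (8) forces $\mu=o(1)$. Applying this to the level vector $\mathbf s^0$ proves (i).

*Case $h<h_n$.* Small $\mu$ is excluded, because $\mu/P(\mu)\to1<h_n/h$. Lemma 3 then forces $\mu=\frac12-o(1)$. The first inequality in (8) now gives
$$\frac1J\sum_j\big(|\mathbf x_j^T\mathbf e|-s_j\mathbf x_j^T\mathbf e\big)=o(1).$$

Thin slabs around $\mathbf e^\perp$ contain few inputs. Hence $s_j=\operatorname{sign}(\mathbf x_j^T\mathbf e)$ for all but $o(J)$ indices, and $\mathbf X\mathbf s/J=h_n\mathbf e+o(1)$.

Integrating over levels, $\mathbf X\widehat{\boldsymbol\beta}$ makes an angle $o(1)$ with $\mathbf e$. The same is then true of $\mathbf u+\mathbf X\widehat{\boldsymbol\beta}$, which is the projection of $\mathbf y$. We may therefore replace $\mathbf e$ by $\mathbf y$ in the signs, at the cost of $o(J)$ more indices. Applying this to the top level vector proves (ii). ∎

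For $\tau(r)=r$, formula (3) makes the transition explicit. The quantity $h$ decreases strictly from $(1-h_n)/2$ to $0$ as $\rho$ goes from $0$ to $1$. Also $h_n$ decreases in $n$, with $h_6=16/(15\pi)>\frac13>h_7=5/16$. There are thus two cases.

- For $3\le n\le6$, every threshold gives the unit-weight phase.
- For $n\ge7$, a unique $\rho_n\in(0,1)$ separates the sparse phase $\rho<\rho_n$ from the unit-weight phase $\rho>\rho_n$. As $n\to\infty$, $1-\rho_n\sim\pi/n$.

### 3.5 Summary and Discussions

Table 1: What the fusion penalty becomes under Assumption 1.

| Regime | Behavior | Sense |
|---|---|---|
| $\Delta\gg bh^{-5}\log^2J$, any $n\ge3$ | SLOPE with weights (5) | optimal values and fits |
| $\Delta\gg b\log J$ and $n\gg\log J$ | OSCAR | the whole penalty |
| Setting of Theorem 4, $h>h_n$ | $o(J)$ inputs selected | coefficients |
| Setting of Theorem 4, $h<h_n$ | unit weights on $J-o(J)$ inputs | coefficients |

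The alignment condition in Theorem 1(ii) cannot be dropped. The average of $\Omega(\mathbf s)$ over $\mathbf s\in\{\pm1\}^J$ is about $\Delta J/2$, whereas $\|\mathbf s\|_w=h\Delta J$. When $h$ is bounded away from $\frac12$, the two penalties differ by a constant factor even though their regression problems agree.

The weights (5) depend only on $n$, $J$, $\rho$ and $\tau$. Within our regime, the true correlations affect the fit through the loss, but their effect through the graph is negligible.

There is also a computational consequence. The sorted-$\ell_1$ proximal operator costs $O(J\log J)$ [4]. The optimal value and the fit can therefore be approximated, to the accuracy of Theorem 3, without building the graph and without smoothing.

The results have limits. They do not cover bounded average degree, which is the setting of the timing experiments in [6]. Theorem 3 does not claim that the two coefficient vectors are close. Theorem 4 leaves out the critical case $h=h_n$. We have not optimized the powers of $\epsilon$ and $h$.

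## 4 Related Work on Fusion Penalties and Geometric Graphs

The signed penalty (2) comes from Kim, Sohn and Xing [14]. The closest statistical analysis we know is that of Li et al. [15]. They prove error bounds for a signed total variation penalty built from an estimated covariance, for coefficients that vary little along the graph. We instead identify the optimization problem produced by chance edges, with no assumption on the response.

The identity $|a-b|+|a+b|=2\max(|a|,|b|)$ is a standard way to write OSCAR as a fusion penalty, and Yang et al. [19] use pairwise maxima on graphs. It suggests Theorem 2 at the level of expectations. It gives neither uniformity in $\boldsymbol\beta$ nor the non-linear weights (5). Figueiredo and Nowak [9] show that sorted-$\ell_1$ penalties fuse strongly correlated inputs. Theorem 3 goes in the opposite direction, from fusion to sorting. Level-set formulas such as Proposition 1 are standard for penalties derived from set functions [1].

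Feige and Schechtman [8] used isoperimetry to control cuts of graphs sampled from a sphere. Barak et al. [3] proved subsampling theorems for such graphs, and Liu et al. [16] bounded their spectral expansion. Continuum limits of graph total variation in fixed dimension are due to García Trillos and Slepčev [10]. Lemma 1 provides what the regression problem needs: an error proportional to the size of the set, in every dimension, for dependent points.

The proof of Lemma 1 combines Maurey's sampling argument [18] with the idea, from Goldreich, Goldwasser and Ron [11], of describing a large set by a small sample of it. Step 3 of Lemma 3 is the classical argument that a log-concave convolution preserves unimodality [12]. To our knowledge, the equivalence with SLOPE and the transition in Theorem 4 have not been observed before.

## 5 Multi-task Extension

In the multi-task model of [6], the graph is built from the correlations of the $K$ columns of the output matrix $\mathbf Y$. The penalty $\Omega(\mathbf B)$ is the sum of (2) over the rows of $\mathbf B\in\mathbb R^{J\times K}$. Theorem 2 holds for all coefficient vectors at once, so it applies even though $\mathbf Y$ also appears in the loss.

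**Corollary 1.** *Suppose the standardized columns of $\mathbf Y$ satisfy Assumption 1, and define $\Delta$ with $K$ in place of $J$. Suppose $\Delta\ge Cb\epsilon^{-4}\log K$ and $n\ge C\epsilon^{-2}\log K$. With probability at least $1-1/K$, for every $\mathbf B$, the penalty $\Omega(\mathbf B)$ is within a factor $1\pm\epsilon$ of*

$$\frac\Delta{2K}\sum_{j=1}^J\ \sum_{m,l=1}^K\max(|\beta_{jm}|,|\beta_{jl}|).$$

*Proof.* Apply Theorem 2 to each row and sum. ∎

For example, the assumption holds for i.i.d. Gaussian samples in which each output is correlated with fewer than $b$ others. The task graph then acts as an $\ell_1/\ell_\infty$ group lasso over all pairs of tasks.

## 6 Conclusions

For isotropic inputs with sparse dependence, a correlation graph dominated by chance edges turns the graph-guided fused lasso approximately into SLOPE, and into OSCAR in high dimension. In fixed dimension, with power-law edge weights and a negligible $\ell_1$ term, the selected fraction jumps from zero to one at an explicit threshold. Two cases remain open: graphs of bounded degree, where degree fluctuations persist, and anisotropic inputs, for which caps need not be extremal.

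## Appendix: Proof of Lemma 1

Write $\widehat\sigma=M^{-1}\sum_i\delta_{\mathbf v_i}$ and $F_S(\mathbf x)=\Delta^{-1}\sum_{i\in S}\kappa(\mathbf x^T\mathbf v_i)$. Then

$$Q(S)=\frac1M\sum_{i\in S}F_S(\mathbf v_i),\qquad\int\psi F_S\,d\sigma=\frac1M\sum_{i\in S}T\psi(\mathbf v_i).$$

Let $F_{\rm all}$ be the function $F_S$ for $S=\{1,\dots,M\}$. Since $\Delta\le J$, the hypothesis implies that $J$ is large and that $\eta\ge1/J$.

If $k<\eta\Delta$, then $Q(S)$, $A(\mu)$ and $\underline A(\mu)$ all lie in $[0,\eta\mu]$, because $\kappa\le1$. Parts (b) and (c) are then immediate. We therefore assume $k\ge\eta\Delta$.

**Step 1: concentration.** Let $Y_j\in[0,L]$ be a function of $\mathbf x_j$, for $j$ in any index set, with $\sum_j\mathbb EY_j\le m$. Then, for $0\le t\le m$,

$$\Pr\Big(\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\ge t\Big)\le2e^{-t^2/(4bLm)}. \tag{9}$$

This is Janson's coloring argument [13]. Split the indices into $b$ classes of independent variables. Hölder's inequality bounds the log-moment generating function at $a$ by $a^2bLm$ whenever $|a|bL\le1$. Take $a=\pm t/(2bLm)$.

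To bound $d_j$, condition on $\mathbf x_j$. The at most $b$ columns equal or adjacent to $j$ contribute a deviation of at most $b\le\eta\Delta/2$. Applying (9) to the others shows that (a) fails with probability at most $2Je^{-\eta^2\Delta/(16b)}\le1/(3J)$.

For fixed $\mathbf x$, (9) also gives $\Pr(F_{\rm all}(\mathbf x)>2)\le2e^{-\Delta/(4b)}$. Since $F_{\rm all}\le J$, Markov's inequality shows that, except with probability $1/(3J)$,

$$\int(F_{\rm all}-2)_+\,d\sigma\le\eta/M. \tag{10}$$

**Step 2: a short description of $S$.** Assume (a) and (10). Put
$$\ell=\lceil3k/(\eta^2\Delta)\rceil\le4k/(\eta^2\Delta).$$
For a tuple $I=(i_1,\dots,i_\ell)$ of indices, define

$$F(\mathbf x)=\frac k{\ell\Delta}\sum_{c=1}^\ell\kappa(\mathbf x^T\mathbf v_{i_c}),\qquad\bar F=\min(F,2).$$

For every tuple, $\int\bar F\,d\sigma\le\mu$.

Now draw the entries of $I$ independently and uniformly from $S$, so that $F$ has mean $F_S$. The integral of $\kappa(\mathbf x^T\mathbf v_i)^2$ is at most $\Delta/M$ under $\sigma$, and at most $2\Delta/M$ under $\widehat\sigma$. Hence

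$$\mathbb E\Big[\|F-F_S\|^2_{L^2(\sigma)}+\|F-F_S\|^2_{L^2(\widehat\sigma)}\Big]\le\frac{3k\mu}{\ell\Delta}\le\eta^2\mu.$$

Fix a tuple that attains this bound. By (a), $F_S\le2$ at the sample points. The Cauchy–Schwarz inequality and (10) then give

$$\frac1M\sum_{i\in S}|\bar F-F_S|(\mathbf v_i)\le\eta\mu,\qquad\int\psi\,|\bar F-F_S|\,d\sigma\le2\eta\mu, \tag{11}$$

for every $\psi:\mathbb S\to[0,1]$ with $\int\psi\,d\sigma\le\mu$.

**Step 3: test functions.** Fix $k$ and an arbitrary tuple $I$ of length $\ell$. Let $\varphi:\mathbb S\to[0,2]$ be determined by $k$ and the points indexed by $I$, with $\int\varphi\,d\sigma\le\mu$.

Condition on those points. At most $b\ell$ columns are equal or adjacent to their columns. These contribute at most $4b\ell\le\eta k/2$ to the deviation of $\sum_j(\varphi(\mathbf x_j)+\varphi(-\mathbf x_j))$. Apply (9) to the other columns with $L=4$ and $m=k$. Except with probability $2e^{-\eta^2k/(64b)}$,

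$$\Big|\int\varphi\,d\widehat\sigma-\int\varphi\,d\sigma\Big|\le\eta\mu. \tag{12}$$

There are $M^\ell\le e^{\eta^2k/(256b)}$ tuples. For each pair $(k,I)$ we will use four test functions in Step 4, and $e^{O(n\log J)}$ more in Step 5. The latter are needed only under the extra hypothesis of (c). In either case their number is at most $e^{\eta^2k/(256b)}$, because $k\ge\eta\Delta$.

By a union bound, all these instances of (12) hold except with probability $2Je^{-\eta^3\Delta/(128b)}\le1/(3J)$.

**Step 4: proof of (b).** Let $H:\mathbb S\to[0,2]$ satisfy $\int H\,d\sigma\le\mu$. The maximum of $\int\psi H\,d\sigma$ over $\mathcal F_\mu$ is attained by a function $\psi^+_H$ that equals $1$ where $H>c$, equals $0$ where $H<c$, and is constant where $H=c$. Here $c\in[0,2]$ is a suitable quantile. If (12) holds for $(H-c)_+$, then

$$\frac1M\sum_{i\in S}H(\mathbf v_i)\le c\mu+\int(H-c)_+\,d\widehat\sigma\le\int\psi^+_HH\,d\sigma+\eta\mu. \tag{13}$$

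Similarly, let $\psi_H^-$ be the minimizer, with quantile $c'$. If (12) holds for $\min(H,c')$, then

$$\frac1M\sum_{i\in S}H(\mathbf v_i)\ge\int\min(H,c')\,d\widehat\sigma-c'(1-\mu)\ge\int\psi^-_HH\,d\sigma-\eta\mu. \tag{14}$$

Put $\psi=\psi^+_{\bar F}$. Using (11), then (13) with $H=\bar F$, then (11) again, we get

$$Q(S)\le\int\psi F_S\,d\sigma+4\eta\mu=\frac1M\sum_{i\in S}T\psi(\mathbf v_i)+4\eta\mu.$$

Since $T\psi\in\mathcal F_\mu$, inequality (13) with $H=T\psi$ bounds the right side by $A(\mu)+5\eta\mu$.

The lower bound follows in the same way from (14), starting with $\psi^-_{\bar F}$. Each of the four test functions used is determined by $k$ and the points indexed by $I$, as Step 3 requires.

**Step 5: proof of (c).** The extra hypothesis implies $n\le J$. Let $\delta=J^{-4}$. Let $\mathcal D$ be the family of open caps whose centers lie in a fixed angular $\delta$-net of $\mathbb S$ and whose radii are multiples of $\delta$. We can choose the net so that $|\mathcal D|\le e^{O(n\log J)}$. For each $D\in\mathcal D$ with $\sigma(D)\le\mu$, we use the test functions $\mathbf 1_D$, $\bar F\mathbf 1_D$ and $\mathbf 1_DT\mathbf 1_D$.

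Let $S$ be a cap set. There are concentric caps $D^-,D^+\in\mathcal D$, with radii differing by at most $3\delta$, such that:

- every index with $\mathbf v_i\in D^-$ belongs to $S$;
- every point of $S$ lies in $D^+$.

The measure of a cap is $\sqrt n$-Lipschitz in its radius, so $\sigma(D^+)-\sigma(D^-)\le\eta/M$. Since $\widehat\sigma(D^+)\ge\mu$, inequality (12) gives $\sigma(D^+)\ge(1-\eta)\mu$. Shrinking $D^-$ if necessary, we obtain $D\in\mathcal D$ with $D\subset D^-$ and
$$(1-2\eta)\mu\le\sigma(D)\le\mu.$$

By (11) and (12),

$$Q(S)\ge\int_DF_S\,d\widehat\sigma\ge\int_D\bar F\,d\sigma-2\eta\mu\ge\int_DF_S\,d\sigma-4\eta\mu.$$

Finally,

$$\int_DF_S\,d\sigma=\frac1M\sum_{i\in S}T\mathbf 1_D(\mathbf v_i)\ge\int_DT\mathbf 1_D\,d\widehat\sigma\ge A(\sigma(D))-\eta\mu\ge A(\mu)-3\eta\mu.$$

The last step uses that $A$ is 1-Lipschitz. This proves (c). ∎
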